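# Separating Guilt-by-Association Approaches: Tight Label Exponents for Random Walks with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network consists of two communities, with only a handful of edges between them. How many randomly chosen members must be labeled before guilt-by-association identifies almost all the others? Koutra et al. showed that *Random Walk with Restarts* (RWR), *Semi-Supervised Learning* (SSL) and linearized *Belief Propagation* (FaBP) solve nearly the same linear system. We show that their answers to this question are polynomially far apart.

We consider the worst case over connected, unweighted $n$-node graphs with a bounded number of edges between the two classes. Each node is classified by the sign of its score. Our main result is that the threshold for RWR, with the best restart probability, is
$$n^{(4+\sqrt2)/7+o(1)}\approx n^{0.773}\ \text{labels}.$$
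We prove both the upper and the lower bound, and we find the exact exponent for every degree normalization between column and row normalization. By comparison, the exponent of SSL is $1/2$, and no exponent below $1$ suffices for FaBP. The lower bounds use at most four edges between the classes, and they hold even when the parameter is tuned in hindsight.

**Keywords:** Random Walk with Restart, Semi-Supervised Learning, Belief Propagation, label complexity, electrical networks

## 1 Introduction

Labels are the expensive part of guilt-by-association: each one may cost an audit or an investigation. Koutra et al. [9] accordingly test FaBP by keeping a small fraction of the labels and predicting the rest. We study this task with no assumption on the graph other than strong homophily.

**Given:** a connected graph on $n$ nodes, in which only $\Phi$ edges join nodes of different classes, and the class of each node revealed independently with probability $p$

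**Find:** the classes of all but $o(n)$ of the nodes

The theory of [9] aligns the equations of RWR, SSL and FaBP, and proves that the first two coincide on regular graphs. How far can this unification be pushed? Once the parameters are tuned, does a number of labels that suffices for one method suffice for the others?

It does not. Our contributions are the following.

- *Theory & Separations*: we determine the exact worst-case label exponent of each method (Table 1). For RWR it is irrational.
- *Analysis & Parameters*: we bound the mistakes of RWR on every connected graph, using a restart probability that depends only on $n$ and $p$.
- *Construction*: below the threshold, we build a graph on which all restart probabilities fail at once.

## 2 Related Work

RWR belongs to a one-parameter family of normalizations introduced by Avrachenkov et al. [1]. The family also contains the method of Zhou et al. [13]. From the limit of rare restarts, and from experiments, [1] finds RWR to be its most robust member. Kloumann et al. [8] analyze RWR on block models.

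For SSL, the closest earlier work is by Herbster, Lever and Pontil [6]. They show that Laplacian interpolation can make $\Omega(\sqrt n)$ *online* mistakes on an instance with a constant cut. They avoid this by ordering the nodes along a depth-first traversal, the *spine*; see also [3]. Johnson and Zhang [7] prove cut-based bounds for Laplacian regularization with random labels, and point out weaknesses of degree normalization. Nadler et al. [11] show that SSL degenerates on geometric graphs with few labels. The exponent $1/2$ for SSL is what [6] would lead one to expect, and we include it as a baseline.

FaBP was extended to many classes by Gatterbauer et al. [5], who also give its exact convergence criterion.

*Summary:* To our knowledge, no earlier work determines how many random labels a tuned random walk method needs in the worst case. Table 1 gives the answers, and its last row shows the room for improvement. The spine has at most $2\Phi$ changes of class [6], so copying the preceding label along it makes at most $(2\Phi+1)/p$ expected mistakes.

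Table 1: Label exponents. The threshold is $n^{\beta+o(1)}$ labels.

| Method | Exponent $\beta$ |
|---|---|
| FaBP | $1$ |
| **RWR** ($\sigma=0$) | $(4+\sqrt2)/7\approx0.773$ |
| Symmetric normalization [13] ($\sigma=1/2$) | $(18+\sqrt2)/28\approx0.693$ |
| Row normalization ($\sigma=1$) | $2/3$ |
| SSL | $1/2$ |
| Spine [6] | $0$ |

## 3 Theorems and Separations

Graphs are simple, unweighted and connected, with $n\ge3$, and both classes are nonempty. Table 2 lists the symbols and Table 3 the methods. Every system is solved exactly. A *mistake* is an unlabeled node $v$ with $y_vx_v\le0$. The mistakes in our lower bounds all have strictly the wrong sign.

Table 2: Symbols and definitions.

| Symbol | Definition |
|---|---|
| $\mathbf A,\ \mathbf D,\ d_i$ | adjacency matrix, degree matrix, degree of $i$ |
| $y_i\in\{\pm1\}$ | class of node $i$ |
| $\Phi$ | number of *cut edges*, those joining different classes |
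| $p$, $\ k=1/p$ | labeling probability and its inverse |
| $S$ | random set of labeled nodes |
| $\phi_i$ | $y_i$ if $i\in S$, and $0$ otherwise |

Table 3: The methods.

| Method | System | Parameter |
|---|---|---|
| RWR$_\sigma$, $0\le\sigma\le1$ | $[\mathbf I-c\mathbf D^{-\sigma}\mathbf A\mathbf D^{\sigma-1}]x=(1-c)\phi$ | $0<c<1$ |
| SSL | $[\mathbf I+\alpha(\mathbf D-\mathbf A)]x=\phi$ | $\alpha>0$ |
| FaBP | $[\mathbf I+\frac{t^2}{1-t^2}\mathbf D-\frac{t}{1-t^2}\mathbf A]x=\phi$ | $0<t=2h_h<1$ |

Here $h_h$ is the homophily factor of [9]. The RWR of [9] is RWR$_0$. Their variant of SSL with $\alpha_i=c/((1-c)d_i)$ at node $i$ is RWR$_1$.

**Theorem 1 (Upper bound).** *Let $\lambda=\lceil24k\ln n\rceil$. On every instance, RWR$_\sigma$ with $c/(1-c)=7\lambda^3$ makes*
$$O\Big(\frac{\Phi\log^5n}{p^3}\Big[1+(pn^{1-\sigma})^{\sqrt2-1}+pn^{(1-\sigma)/2}\Big]\Big)\tag{1}$$
*expected mistakes. SSL with $\alpha=5\lambda^2$ makes $O(\Phi p^{-2}\log^4n)$.*

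*Proof.* See Section 4 and Appendix B. □

Define $\beta=1/2$ for SSL, and for RWR$_\sigma$ define
$$\beta=\max\Big\{\frac23,\ 1-\frac{\sqrt2+\sigma}{2+3\sqrt2}\Big\}.\tag{2}$$

**Theorem 2 (Lower bound).** *Fix RWR$_\sigma$ or SSL, fix $0<\tau<\beta$, and let $pn=n^\tau$. For all large $n$ there is an instance with $\Phi\le4$ on which, with probability at least $2/3$, every value of the parameter makes at least $n/300$ mistakes.*

*Proof.* See Section 5 and Appendix B. □

**Theorem 3 (FaBP).** *Fix $0<\tau<1$ and let $pn=n^\tau$. There are trees with $\Phi=1$ on which, with probability $1-o(1)$, FaBP makes at least $(1/2-o(1))n$ mistakes for every $t\in(0,1)$.*

*Proof.* See Appendix B. □

Say that a method has *label exponent* $\beta$ if the following two statements hold with $pn=n^\tau$. For $\beta<\tau<1$, some choice of parameter makes $o(n)$ expected mistakes on all instances with bounded $\Phi$. For $0<\tau<\beta$, no choice does.

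**Corollary 1.** *The label exponent is (2) for RWR$_\sigma$, $1/2$ for SSL, and $1$ for FaBP.*

*Proof.* See Appendix B. □

In particular, take $1/2<\tau<(4+\sqrt2)/7$ and the instance of Theorem 2 for RWR. There SSL is almost always right, while RWR errs on a constant fraction of the nodes for every $c$. So the RWR–SSL correspondence of [9] does not extend to irregular graphs, even as approximate agreement of the predicted classes.

### 3.1 Arithmetic Examples

The YahooWeb graph of [9] has $n\approx1.4\cdot10^9$. For this $n$, the value of $n^\beta$ is about $4\cdot10^4$ for SSL, $1.3\cdot10^6$ for row normalization, and $1.2\cdot10^7$ for RWR. These figures ignore constants and logarithms, and they concern the worst graph of that size.

The exponent (2) falls linearly in $\sigma$ until $\sigma=2/3$, and is constant afterwards.

## 4 Analysis of Mistakes

RWR$_\sigma$ and SSL have a common form:

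- for RWR$_\sigma$, put $T=c/(1-c)$, $m_i=d_i$ and $q_i=d_i^\sigma$;
- for SSL, put $T=\alpha$ and $m_i=q_i=1$.

Let $\epsilon=1/T$. After a positive rescaling of each score (Appendix A), the system is
$$\mathbf Kx=q\phi,\qquad\mathbf K=\epsilon\,\mathrm{diag}(m)+\mathbf D-\mathbf A,\qquad1\le q_i\le m_i.\tag{3}$$
Products of vectors are entrywise. Equation (3) describes an electrical network. The edges are unit resistors, node $i$ leaks to ground with conductance $\epsilon m_i$, and each label injects a current.

By symmetry it is enough to count mistakes in the positive class $P$. Split $x=R-W$ into the right and the wrong signal:
$$R=\mathbf K^{-1}(q1_{S\cap P}),\qquad W=\mathbf K^{-1}(q1_{S\setminus P}).$$
The wrong current entering $P$ is at most
$$F=\Phi+\sum_{uv\text{ cut edge},\ v\notin P}W_v .$$
For $\theta\ge1$ and $w>0$, define
$$Q(\theta,w)=\{v\in P:\ R_v\le\theta W_v,\ \ w\le W_v<2w\}.$$

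The first lemma says that every node hears some signal. The choice $T\asymp\lambda^3$ reflects the theorem of Barnes and Feige [2] that a random walk visits $\lambda$ nodes in $O(\lambda^3)$ expected steps. Our proof is direct.

**Lemma 1 (Floor).** *Use the parameters of Theorem 1 and suppose $n\ge2\lambda$. With probability at least $1-n^{-2}$, every node has $R_v+W_v\ge2w_0$. Here $w_0=\frac p4\min\{\lambda^2,\lambda^3n^{\sigma-1}\}$ for RWR$_\sigma$, and $w_0=\frac p4\lambda^2$ for SSL.*

Next, the wrong signal must reach a large set of mistakes along many disjoint routes. A narrow passage would collect too much right signal from the labels behind it.

**Lemma 2 (Disjoint paths).** *With probability at least $1-2n^{-2}$, the following holds for all $\theta\ge1$ and $w>0$. Put*
$$a=\frac{p|Q(\theta,w)|}{F},\qquad w'=\frac{aw}{32\theta},\qquad\Omega=\{v\in P:R_v\le2\theta W_v,\ W_v<2w'\}.$$
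*If $a\ge64\theta\ln n$, then at least $aF/(64\ln n)$ paths in $P$ lead from $Q(\theta,w)$ to nodes with $W\ge2w'$. Apart from their last nodes, these paths are vertex-disjoint and lie in $\Omega$.*

These paths share a limited current. They therefore climb slowly, and contain many nodes of $Q(2\theta,w')$. Up to factors of $\theta$ and $\log n$, this gives the recursion
$$(a,\ pw)\ \longmapsto\ (a^3\cdot pw,\ \ a\cdot pw).$$
On logarithms it is the matrix $\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$, whose eigenvalues are $2\pm\sqrt2$. A finite graph cannot follow the expanding direction forever. This is the source of the irrational exponent.

**Lemma 3 (Growth).** *Let $f(w)=\min\{1,(pw)^{\sqrt2-1},w^{1/2}\}$. On the event of Lemma 2, for every $w>0$,*
$$|Q(1,w)|\le2^{12}\,kF\ln n/f(w).$$

*Proofs.* See Appendix C. □

## 5 Proposed Construction

Fix a method and $\tau$ as in Theorem 2. Write $n=k^\gamma$, so that $\gamma=1/(1-\tau)$. The graph has a negative hub $o$ and up to three gadgets, each joined to $o$ by one edge. The gadgets handle the ranges $T\le T_0$, $T_0\le T\le T_1$ and $T\ge T_1$, where
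$$T_1=n/100,\qquad T_0=k^{3-4\eta}\ \text{ for RWR}_\sigma,\qquad T_0=k^{2-3\eta}\ \text{ for SSL}.$$

The constant $\eta\in(0,1/4)$ is chosen as follows. For SSL, and for RWR$_\sigma$ with $\gamma<3$, take it so small that $T_0>T_1$, and skip Step 2.

Otherwise, $\tau<\beta$ says that $0\le\gamma-3<\sqrt2(1-\sigma\gamma/2)$. Take $\sqrt2\mu$ slightly above $\gamma-3$, and put $\mu_j=\mu(2-\sqrt2)^j$. Then take $L$ large and $\eta$ small, so that
$$0<\mu<1-\frac{\sigma\gamma}2,\qquad2<\gamma-\sqrt2\mu<\gamma-\sqrt2\mu+\sqrt2\mu_L<3-4\eta.\tag{4}$$

A *skeleton* with parameters $(\Lambda,J,B)$ is a tree rooted at $o$. It starts as a single edge, which is its first *segment*. In each of $J$ rounds, every current bottom node becomes a *junction*. A junction at depth $\Delta$ receives $B$ new segments, which are downward paths of $\Lambda(\Delta+1)$ edges.

- **Step 1 (Lollipop tree, positive).** Take a skeleton with $\Lambda=\lceil6\gamma/\eta\rceil+2$ and $J=\lceil2\gamma/\eta\rceil$. Let $\ell=\lceil k^{1-\eta}\rceil$. Replace each edge by a *lollipop*: a path of $\ell$ edges whose lower end forms a clique with $\ell$ new nodes. Choose the largest $B$ that gives at most $n/10$ nodes.

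- **Step 2 (Funnel, positive).** Let $M=\lfloor n/20\rfloor$ and $\ell_j=\lceil k^{1-\mu_j}\rceil$. For $j<L$ let $b_j=\lceil k^{\mu_j}/\ln k\rceil$. Join one junction of level $L$ to $o$. From each junction of level $j$, hang $b_j$ paths of $\ell_j$ edges. These end in junctions of level $j-1$ or, if $j=0$, in *feet*. Choose the largest $b_L$ for which this tree has at most $M$ nodes. Finally, complete the feet to a clique on $M$ nodes.

- **Step 3 (Two stars).** Join to $o$ the center $s_+$ of a positive star with $\lfloor n/250\rfloor$ leaves. Join to $s_+$ the center $s_-$ of a negative star with $\lfloor n/10\rfloor$ leaves.

- **Step 4 (Hub).** Make all remaining nodes, at least $0.69n$ of them, negative leaves of $o$.

There are at most four cut edges. The funnel is the main gadget. Its clique drains the right signal, and its dimensions follow the contracting direction of the recursion in Section 4.

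**Lemma 4 (Hub).** *With probability at least $3/4-o(1)$,*
$$x_o\le-\frac{pT}{15}\min\{1,T\}\qquad\text{for all }T\le T_1.\tag{5}$$

**Lemma 5 (Short walks).** *With probability $1-o(1)$, if (5) holds, then every $T\le\min\{T_0,T_1\}$ makes at least $n/30$ mistakes.*

**Lemma 6 (Medium walks).** *Suppose that Step 2 is used. With probability $1-o(1)$, if (5) holds, then every $T\in[T_0,T_1]$ makes at least $n/100$ mistakes.*

**Lemma 7 (Long walks).** *With probability $1-o(1)$, every $T\ge T_1$ makes at least $n/300$ mistakes.*

*Proofs.* See Appendix D. □

## 6 Conclusions

Do similar equations need similar numbers of labels? In the worst case they do not.

- *Theory & Separations*: SSL, RWR and FaBP have label exponents $1/2$, $(4+\sqrt2)/7$ and $1$ (Corollary 1).
- *Analysis & Parameters*: a restart probability of order $(p/\log n)^3$ attains the best exponent for every $\sigma\in[0,1]$ (Theorem 1).
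- *Construction*: no rule for choosing the parameter lowers these exponents (Theorems 2 and 3). In particular, a wider convergence range for FaBP would not help.

These are worst-case statements about the systems of Table 3, with equal label weights and threshold zero. They do not contradict good accuracy on particular datasets, and they do not cover nonlinear BP. The funnel uses a clique of linear size, and we leave open the exponent of RWR on graphs with $O(n)$ edges.

## Appendix A: Preliminaries - The Electrical Network

To obtain (3) for RWR$_\sigma$, replace $x$ by $\epsilon\mathbf D^{1-\sigma}x$ and multiply the system by $\mathbf D^\sigma/(1-c)$. For SSL, replace $x$ by $\epsilon x$. Signs are unchanged. The facts below are standard; see [10].

**Maximum principle.** Every principal submatrix of $\mathbf K$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore nonnegative, and decreases entrywise when the diagonal grows. So if $\mathbf K\psi\le0$ on a set $Y$, and $\psi\le0$ on the outside neighbors of $Y$, then $\psi\le0$ on $Y$.

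Since $\mathbf K^{-1}m=T\mathbf 1$ and $q\le m$, we have
$$W_v\le T,\qquad\mathbb EW_v\le pT.\tag{6}$$

**Summation.** For every vector $\psi$ and set $Y$ (compare [12]),
$$\sum_{v\in Y}(\mathbf K\psi)_v=\epsilon\sum_{v\in Y}m_v\psi_v+\sum_{v\in Y,\ u\notin Y,\ u\sim v}(\psi_v-\psi_u).\tag{7}$$

**Branches.** Let $\Gamma$ be the inverse of $\mathbf K$ with the row and column of $o$ deleted. Let $h_v=\sum_{r\sim o}\Gamma_{vr}$, which is the potential at $v$ when $o$ is held at $1$ and there are no labels. Then
$$x_v=x_oh_v+\sum_{i\ne o}\Gamma_{vi}q_i\phi_i.\tag{8}$$
If a branch is joined to $o$ by a single edge, ending at $r$, then (7) gives
$$\epsilon\sum_{i\text{ in the branch}}m_ih_i=1-h_r\le1.\tag{9}$$

**Cut vertices.** Consider a part of the graph that a node $z$ separates from $o$. A solution with no sources in this part is determined by its value at $z$, so it is proportional to $h$. Also $h\le h_z$ there. Hence, if $v$ and $i$ lie in different such parts, or one of them is $z$, then
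$$\Gamma_{vi}=\Gamma_{zz}\,h_vh_i/h_z^2.\tag{10}$$
Here $\Gamma_{zz}$ is the effective resistance from $z$ to ground, with $o$ grounded. It is at most the corresponding resistance in any subnetwork.

**Chernoff bound.** A sum of independent $[0,1]$-valued variables with mean $E$ is below $E/2$ with probability at most $e^{-E/8}$.

## Appendix B: Proofs of Section 3 (Theorems)

**Proof of Theorem 1.** If $n<2\lambda$, the bounds are trivial. Otherwise, the events of Lemmas 1 and 2 fail with probability $O(n^{-2})$, which contributes $O(1)$ expected mistakes.

On these events, a mistake $v\in P$ has $R_v\le W_v$, and therefore $w_0\le W_v\le T$. So it lies in one of $O(\log n)$ sets $Q(1,2^jw_0)$. Since $f$ is nondecreasing, Lemma 3 bounds the number of mistakes by $O(kF\log^2n/f(w_0))$.

By (6), $\mathbb EF\le\Phi(1+pT)\le2\Phi pT$. The expected number of mistakes is thus $O(\Phi T\log^2n/f(w_0))$. For SSL we have $f(w_0)=1$. For RWR$_\sigma$ we have $w_0\ge\min\{k,k^2n^{\sigma-1}\}$, so $1/f(w_0)$ is at most the bracket in (1). □

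**Proof of Theorem 2.** The events of Lemmas 4–7 hold together with probability at least $3/4-o(1)$. Their ranges cover all $T>0$. □

**Proof of Theorem 3.** On a tree, the inverse of the FaBP matrix has entries $t^{\mathrm{dist}(v,i)}$. Indeed, apply the matrix to the vector $t^{\mathrm{dist}(\cdot,i)}$. The result is $1$ at $i$. At a node of degree $d$ and distance $j\ge1$, it is
$$t^j\Big[1+\frac{t^2d-1-t^2(d-1)}{1-t^2}\Big]=0.$$

Write $n=k^\gamma$. Take a skeleton with $\Lambda=1$, $J=\lceil2\gamma\rceil$, and the largest $B$ that gives at most $n/2-n/\ln n$ nodes. Then $B\to\infty$ and $B\le\sqrt k$, and the lowest segments contain $(1/2-o(1))n$ nodes. Make the skeleton positive, except for $o$, and make all other nodes negative leaves of $o$. With probability $1-o(1)$, the labeled leaves of $o$ outnumber the positive labels.

Let $v$ lie in a lowest segment. Call $v$ *clear* if there is no label in the first segment, nor in any segment hanging from a junction above $v$. This condition involves $O(B)=o(k)$ nodes. By Markov's inequality, with probability $1-o(1)$ all but $o(n)$ of these nodes $v$ are clear.

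If $v$ is clear, each positive label $i$ branches off at some junction $z$ above $v$, and lies beneath a whole segment hanging from $z$. Hence
$$\mathrm{dist}(v,i)>\mathrm{dist}(v,z)+\mathrm{depth}(z)+1=\mathrm{dist}(v,o)+1.$$
The negative labels are both closer and more numerous, so $x_v<0$ for every $t$. □

**Proof of Corollary 1.** The lower bounds are Theorems 2 and 3. For the upper bounds, write $n=k^\gamma$. The three terms of (1) are $o(n)$ when $\gamma$ exceeds, respectively,
$$3,\qquad\frac{2+3\sqrt2}{\sqrt2+\sigma}=\frac{3+\sqrt2}{1+\sigma/\sqrt2},\qquad\frac4{1+\sigma}.$$
The third number is smaller than the second. Since $\tau=1-1/\gamma$, this gives (2). For SSL the condition is $\gamma>2$. □

## Appendix C: Proofs of Section 4 (Mistakes)

**Proof of Lemma 1.** Fix $v$, and let $g$ be column $v$ of $\mathbf K^{-1}$. Then $g$ is positive and largest at $v$, and $\sum_im_ig_i=T$. Applying (7) to superlevel sets shows that $g$ changes by at most $1$ along any edge.

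We claim that every set $U$ of $\lambda$ nodes satisfies
$$\sum_{i\notin U}q_ig_i\ge4w_0/p.\tag{11}$$
If $g_v\ge4\lambda$, then the $2\lambda$ nodes nearest to $v$ all have $g\ge2\lambda$. At least $\lambda$ of them are outside $U$, and (11) follows.

Now let $g_v<4\lambda$. For SSL, the sum in (11) is at least $T-4\lambda^2=\lambda^2$. For RWR$_\sigma$, add the inequalities $d_ig_i\le1_{i=v}+\sum_{u\sim i}g_u$ over $i\in U$. This gives
$$\sum_{i\in U}d_ig_i\le1+4\lambda^3+\sum_{i\notin U}d_ig_i.$$
The two sums total $7\lambda^3$, so the second is at least $\lambda^3$. Since $q_i\ge d_in^{\sigma-1}$, (11) follows.

Let $U$ hold the $\lambda$ largest weights $q_ig_i$, and cap all weights at the smallest weight in $U$. The quantity $R_v+W_v$ is at least the sum of the capped weights over $S$. The mean of this sum is at least $4w_0$, and at least $p\lambda$ times the cap. By the Chernoff bound, the sum is below $2w_0$ with probability at most $e^{-p\lambda/8}\le n^{-3}$. A union bound over $v$ finishes the proof. □

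**Proof of Lemma 2.** Condition on the negative labels, which fixes $W$ and $F$. For $X\subseteq P$, let $H^X$ equal $W$ on $X$ and satisfy $\mathbf KH^X=0$ off $X$. By the maximum principle, $0\le H^X\le W$.

*Reciprocity.* The vector $\nu=\mathbf KH^X$ is supported on $X$. Since $\mathbf KW=0$ on $P$, for $v\in X$ we have
$$\nu_v=\sum_{u\sim v}(W_u-H^X_u)\ge0.$$
Applying (7) to $W-H^X$ on $P$ gives $\sum_v\nu_v\le F$. By the symmetry of $\mathbf K$,
$$\sum_{i\in S\cap P}q_iH^X_i=\sum_{v\in X}\nu_vR_v\le F\max_XR.\tag{12}$$

*The event.* Consider all nonempty $X\subseteq P$, and all sets $Y=\{v\in P:H^X_v\ge s\}$ with $p|Y|\ge32|X|\ln n$. We require each such $Y$ to contain at least $p|Y|/2$ labels. There are at most $n$ sets $Y$ for each $X$, and they do not depend on the positive labels. So the requirement fails with probability at most $\sum_{j\ge1}n^{j+1}n^{-4j}\le2n^{-2}$.

*No small separator.* Write $Q=Q(\theta,w)$. Since $w'\ge2w$, we have $Q\subseteq\Omega$. Let $Q'$ consist of the nodes of $\Omega$ that have a neighbor outside $P$, or a neighbor with $W\ge2w'$. Suppose that $X\subseteq\Omega$ meets every path from $Q$ to $Q'$ in $\Omega$.

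Let $Y_0$ be the set reachable from $Q\setminus X$ within $\Omega\setminus X$. It avoids $Q'$, so each of its outside neighbors lies in $X$ or has $R>2\theta W$. The function
$$\psi=W-R/(2\theta)-H^X$$
is therefore nonpositive on these neighbors. Also $\mathbf K\psi\le0$ on $Y_0$, so $\psi\le0$ on $Y_0$. It follows that $H^X\ge W/2\ge w/2$ on all of $Q$. In particular, $X$ is nonempty.

Suppose that $|X|\le p|Q|/(32\ln n)$. The event then applies to $\{v\in P:H^X_v\ge w/2\}\supseteq Q$. So the left side of (12) is at least $p|Q|w/4=aFw/4$. But $X\subseteq\Omega$, so the right side is at most $4\theta w'F=aFw/8$. This is a contradiction.

By Menger's theorem, $\Omega$ contains more than $aF/(32\ln n)$ disjoint paths from $Q$ to $Q'$. At most $\Phi\le aF/(64\ln n)$ of them end at an endpoint of a cut edge. Extend each of the others by one edge, to a node of $P$ with $W\ge2w'$. □

**Proof of Lemma 3.** Let $\Psi(\theta,w)=af(w)$, with $a$ and $w'$ as in Lemma 2. We show that
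$$\Psi(\theta,w)\ge2^{12}\theta\ln n\quad\Longrightarrow\quad\Psi(2\theta,w')\ge2\Psi(\theta,w).\tag{13}$$
This implication can be iterated, whereas $\Psi\le n$ always. So its hypothesis never holds, and the case $\theta=1$ is the lemma.

Assume the hypothesis, and write $\Psi=\Psi(\theta,w)$. Each of $a$, $a(pw)^{\sqrt2-1}$ and $aw^{1/2}$ is at least $\Psi$. Lemma 2 gives $N\ge aF/(64\ln n)$ edge-disjoint paths, along which $W$ passes from below $w'$ to at least $2w'$.

We bound their lengths by the method of extremal length [4]. Apply (7) to $W$ on $\{v\in P:W_v>s\}$. It shows that the differences of $W$, summed over the edges of $P$ that cross level $s$, total at most $F$. Let $\chi$ be $W$ clipped to $[w',2w']$. Integrating over $s\in[w',2w']$ gives
$$\sum_{\text{edges }uv\text{ in }P}(\chi_u-\chi_v)^2\le\sum_{\text{edges }uv\text{ in }P}|\chi_u-\chi_v|\,|W_u-W_v|\le w'F.$$

Suppose that path $j$ has $n_j$ nodes with $w'\le W<2w'$. It crosses this band in at most $n_j+1$ consecutive edges, so it contributes at least $w'^2/(n_j+1)$ to the left side. By Cauchy–Schwarz, $\sum_j(n_j+1)\ge N^2w'/F$. Moreover,
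$$Nw'/F\ge a^2w/(2^{11}\theta\ln n)\ge2.$$
The counted nodes are distinct and lie in $Q(2\theta,w')$. Hence
$$\frac{p|Q(2\theta,w')|}F\ge\frac{pN^2w'}{2F^2}\ge\frac{a^3pw}{2^{18}\theta\ln^2n}.\tag{14}$$

Put $E=a^{1+\sqrt2}pw$, so that $E\ge\Psi^{1+\sqrt2}$. The quantity $a^3pw\,f(aw)$ is the minimum of
$$E\,a^{2-\sqrt2},\qquad E^{\sqrt2},\qquad E\cdot aw^{1/2}\cdot a^{3/2-\sqrt2},$$
and each of these is at least $\Psi^3$. Finally, $f(w')\ge f(aw)/(32\theta)$. With (14), we obtain
$$\Psi(2\theta,w')\ge\frac{\Psi^3}{2^{23}\theta^2\ln^2n}\ge2\Psi.\qquad\square$$

## Appendix D: Proofs of Section 5 (Construction)

Constants in this appendix may depend on $\sigma$ and $\tau$. Since $pn\to\infty$ and $p\to0$, the following hold with probability $1-o(1)$, and we assume them:

- the number of labels in the whole graph, and among the leaves of each of $o,s_+,s_-$, is $1+o(1)$ times its mean;
- the node $s_+$ is unlabeled.

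**Proof of Lemma 4.** Substituting (8) into the equation at $o$ gives
$$\Big(\epsilon m_o+\sum_{r\sim o}(1-h_r)\Big)x_o=q_o\phi_o+\sum_{i\ne o}h_iq_i\phi_i.$$
A leaf of $o$ has $h=1/(1+\epsilon)\ge\frac12\min\{1,T\}$. So the leaves contribute at most $-\frac13pn\min\{1,T\}$ to the right side. For $T\le T_1$, the coefficient of $x_o$ is positive and at most $2\epsilon n+3\le3\epsilon n$.

By (9), the positive labels contribute at most $3T$, and at most $3pT$ in expectation. Their contribution increases with $T$. By Markov's inequality, with probability at least $3/4$ it is at most $12pT_1=0.12pn$ at $T=T_1$. It is then at most $0.12pn\min\{1,T\}$ for all $T\le T_1$. The remaining terms are nonpositive. So the right side is at most $-\frac15pn\min\{1,T\}$, which gives (5). □

**Proof of Lemma 5.** The *ratio* of a lollipop is the value of $h$ at its lower end divided by the value at its upper end. Let $\delta$ be the ratio of a lollipop with nothing beneath it.

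The lower end has conductance to ground, directly and through its clique,
$$C\ge\epsilon+\ell\,\frac{\epsilon m_*}{1+\epsilon m_*},$$
where $m_*=\ell$ for RWR$_\sigma$ and $m_*=1$ for SSL. For $T\le T_0$ this gives
$$\delta\le\frac1{1+\ell C}\le\min\{2k^{-\eta},T\},\qquad\text{hence}\qquad\delta^{\Lambda-2}\le n^{-5}.$$

Hanging up to $B$ lollipops from the lower end adds conductance at most $B(1+\epsilon)$ there. Before this addition, the resistance from that end to ground, with the upper end grounded, is at most $\min\{\ell,T\}$. So the ratio is divided by at most $1+B(\ell+1)\le n$. Thus every ratio lies in $[\delta^\Lambda,\delta]$.

Define clear nodes as in the proof of Theorem 3, counting all nodes of a segment's lollipops as part of the segment. We have $B\to\infty$ and $B\le k^{\eta/2}$, so the condition involves $O(B\ell)=o(k)$ nodes. The lowest segments contain $(1/10-o(1))n$ nodes. With probability $1-o(1)$, at least half of them are clear.

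Let $v$ be clear, and let $i$ be a label in this gadget. Then $i$ branches off at a junction $z$ above $v$, and lies beneath a whole segment hanging from $z$. If $z$ has skeleton depth $\Delta$, then
$$h_z\ge\delta^{\Lambda\Delta},\qquad h_i\le\delta^{\Lambda(\Delta+1)}h_z\le\delta^\Lambda h_z^2.$$
Since $\Gamma_{zz}\le n$, (10) gives $\Gamma_{vi}\le n\delta^\Lambda h_v$. The sum in (8) is therefore at most
$$n^3\delta^\Lambda h_v\le n^{-2}\min\{1,T\}^2h_v.$$
By (5), this is less than $|x_o|h_v$. Hence $x_v<0$. □

**Proof of Lemma 6.**

*Sizes.* Let $N_j=b_j\cdots b_L$ be the number of paths of level $j$, and put $N_{L+1}=1$. For $j<L$ we have $b_j\ell_j/\ell_{j+1}\to\infty$, so almost all nodes of the tree lie on paths of level $0$. Also
$$\sum_{i<j}\mu_i=(1+\sqrt2)(\mu-\mu_j).$$
So each path of level $L$, with everything beneath it, has $O(k^{1+\sqrt2\mu})=o(n)$ nodes. It follows that $N_0\ell_0\sim M$, and
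$$N_j=k^{\gamma-1-\sqrt2\mu+(1+\sqrt2)\mu_j+o(1)}\qquad(0\le j\le L).$$
Since $(2+\sqrt2)\mu_j=2\mu_{j-1}$, we obtain
$$\frac{\ell_{j-1}^2N_j}{\ell_j}=k^{\gamma-\sqrt2\mu+o(1)},\qquad\ell_LN_L=k^{\gamma-\sqrt2\mu+\sqrt2\mu_L+o(1)}.\tag{15}$$
By (4), both quantities are $o(T_0)$, and $\ell_L/N_L\to0$.

*A reference network.* Keep only the tree and its edge to $o$. Remove all leakage, and join each foot to ground with conductance $M$. Let $\bar{\mathbf K}$ be the matrix of this network with $o$ deleted, and define $\bar\Gamma$ and $\bar h$ as before. Degrees still refer to the real graph.

By symmetry, this network is a series circuit. Its resistances are $1,\ \ell_L/N_L,\dots,\ell_0/N_0,\ 1/(MN_0)$, and each is of smaller order than the one before. So $\bar h\sim1/(MN_0)$ at the feet. At a junction $z$ of level $j$, the potential $\bar h_j$ and the resistance satisfy
$$\bar h_j\sim\frac{\ell_j}{N_j},\qquad\bar\Gamma_{zz}=O(N_{j+1}\bar h_j),\qquad\sum_{i\text{ at or beneath }z}d_i\bar h_i=O\Big(\frac{\ell_j^2}{N_{j+1}}\Big).\tag{16}$$
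For the last estimate, the $N_{j'}/N_{j+1}$ paths of level $j'\le j$ contribute $O(\ell_{j'}\bar h_{j'})$ each. The feet contribute $O(1/N_{j+1})$ in total.

Fix a junction $z_0$ of level $0$, with ancestors $z_1,\dots,z_L$. Suppose that the lowest common ancestor of $i$ and $z_0$ is $z_j$. Then (10) and (16) give
$$\bar\Gamma_{z_0i}=O(\bar h_0\,\bar h_i\,N_{j+1}/\bar h_j).\tag{17}$$

*Comparison with the real network.* Let $Z=\Gamma(q\phi)$, and let $Z_*$ be its average over the clique. On the tree, the real equations read
$$(\bar{\mathbf K}+\epsilon\mathbf D)Z=q\phi+MZ_*1_{\rm feet}.$$
Here $Z\ge0$ and $\bar\Gamma(M1_{\rm feet})=\mathbf 1-\bar h\le\mathbf 1$. Therefore
$$Z\le\bar Z+Z_*,\qquad\text{where }\bar Z=\bar\Gamma(q\phi).\tag{18}$$
Summation over the gadget gives $\epsilon(M-1)MZ_*\le n^\sigma|S|$. By (4), $n^\sigma=o(\ell_0^2)$, and we have $\bar h_0\sim\ell_0^2/M$. Hence
$$Z_*=O(pTn^{\sigma-1})=o(pT\bar h_0).\tag{19}$$

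The same equations for $h$ give $(\bar{\mathbf K}+\epsilon\mathbf D)h\ge\bar{\mathbf K}\bar h$, and so $h\ge\bar h-\epsilon\bar\Gamma\mathbf D\bar h$. We bound the correction at $z_0$.

- By (16), (17) and $\bar h_i\le\bar h_j$, the nodes with lowest common ancestor $z_j$ contribute $O(\ell_j^2\bar h_0)$ to $(\bar\Gamma\mathbf D\bar h)_{z_0}$.
- The other nodes lie on the route from $z_0$ to $z_L$, and there are $O(k)$ of them. Each has degree $2$ and $\bar\Gamma_{z_0i}\bar h_i=\bar\Gamma_{ii}\bar h_0=O(k\bar h_0)$.

Since $k^2=o(T_0)$, we conclude that
$$h_{z_0}\ge\bar h_0/2\qquad\text{for all }T\ge T_0.\tag{20}$$

*The labels.* Call a node *near* if it lies on a path hanging from one of $z_0,\dots,z_{L-1}$, or on the path from $z_{L-1}$ to $z_L$. Endpoints are included. There are $o(k)$ near nodes, so with probability $1-o(1)$ none is labeled.

A node that is not near, and that branches off at $z_j$ with $j<L$, lies beneath one of $b_j$ junctions of level $j-1$. By (15)–(17) and $q_i\le d_i$, the expected contribution to $\bar Z_{z_0}$ of all nodes that are not near is
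$$p\bar h_0\cdot O\Big(\sum_{j=1}^{L-1}\frac{\ell_{j-1}^2N_j}{\ell_j}+\ell_LN_L\Big)=o(pT_0\bar h_0).$$
Call $z_0$ *quiet* if no near node is labeled and $\bar Z_{z_0}\le pT_0\bar h_0/100$. This event does not depend on $T$, and it has probability $1-o(1)$. So with probability $1-o(1)$, at least half of the junctions of level $0$ are quiet.

*The mistakes.* Let $z_0$ be quiet, let $e$ be a foot beneath it, and let $T\in[T_0,T_1]$. There are no labels in the tree beneath $z_0$, so $\bar Z_e\le\bar Z_{z_0}$. By (5), (8) and (18)–(20),
$$x_{z_0}\le-\Big(\frac1{30}-\frac1{100}-o(1)\Big)pT\bar h_0,\qquad x_e\le\Big(\frac1{100}+o(1)\Big)pT\bar h_0.$$
On the path from $z_0$ to $e$, the score at distance $s$ from $z_0$ is
$$\frac{x_{z_0}\sinh(\zeta(\ell_0-s))+x_e\sinh(\zeta s)}{\sinh(\zeta\ell_0)},\qquad\text{where }\cosh\zeta=1+\epsilon.$$
This is negative for $s\le\ell_0/2$. In total there are at least $(1/4-o(1))M\ge n/100$ mistakes. □

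**Proof of Lemma 7.** An unlabeled leaf has the sign of its neighbor. So if $x_o>0$, all unlabeled leaves of $o$ are mistakes.

Suppose that $x_o\le0$. Let $n_\pm$ be the number of labeled leaves of $s_\pm$. Eliminating the leaves gives
$$(2+g_+)x_{s_+}=x_o+x_{s_-}+\frac{n_+}{1+\epsilon},\qquad(1+g_-)x_{s_-}\le x_{s_+}-\frac{n_-}{1+\epsilon},$$
where $g_\pm>0$ is the conductance from the star to ground. For $T\ge T_1$ we have $g_-\le\epsilon(n/5+1)\le21$. Hence
$$\Big(2+g_+-\frac1{1+g_-}\Big)x_{s_+}\le\frac{n_+-n_-/22}{1+\epsilon}.$$
The right side is negative, because $n_+\sim pn/250$ and $n_-\sim pn/10$. So $x_{s_+}<0$, and the $(1-o(1))n/250$ unlabeled leaves of $s_+$ are mistakes. □
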